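# The Optimal Number of Iterations for Deterministic Positive SDP Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many parallelizable iterations are needed to solve a positive SDP with $n$ constraint matrices of order $m$ to relative accuracy $\varepsilon$. An iteration forms a linear combination of the constraint matrices and takes their inner products with a test matrix. All other computation is free and exact. The solver of Allen-Zhu, Lee and Orecchia uses $O(\log n\cdot\log(nm/\varepsilon)/\varepsilon^3)$ such iterations.

For $m=n$ and $n^{-c}\le\varepsilon\le 1/25$, where $c>0$ is an absolute constant, we prove that the optimal number of iterations for deterministic algorithms is

$$\Theta\Big(\frac{\log^2 n}{\varepsilon\,(\log\log n)^2}\Big).$$

The upper bound holds for all positive SDPs. The lower bound holds already for estimating the value of a positive LP, even with $\sqrt n$ queries per iteration. It also covers randomized algorithms that treat indistinguishable coordinates alike, but not arbitrary randomized algorithms. For positive LPs, this closes the logarithmic gap left by Diakonikolas and Kornowski, and improves both of their query bounds.

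## 1 Introduction

Width-independent solvers approximate positive linear and semidefinite programs in a number of iterations that does not depend on the numerical values in the input. In three decades their dependence on the accuracy has improved several times, while their dependence on the dimension has stayed at two logarithms. We ask where this sequence of improvements must end.

**Positive SDP.** Let $A_1,\dots,A_n$ be $m\times m$ PSD matrices, scaled so that $\min_i\|A_i\|=1$ in spectral norm. Write $\mathcal A(x)=\sum_i x_iA_i$ and $A\bullet B=\operatorname{Tr}(AB)$. The packing and covering SDPs are

$$\max_{x\ge0}\{\mathbb 1^Tx:\mathcal A(x)\preceq I\}\qquad\text{and}\qquad\min_{Y\succeq0}\{\operatorname{Tr}Y:A_i\bullet Y\ge1\ \ \forall i\}.$$

They share a value $\mathsf{OPT}\ge1$. Positive LPs are the instances in which every $A_i$ is diagonal. All logarithms below are natural.

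**Iterations.** An algorithm is told $n$, $m$ and the norms $\|A_i\|$. In one iteration with $q$ queries, it

1. submits up to $q$ vectors $x\in\mathbb R^n$ and receives each $\mathcal A(x)$, and then
2. submits up to $q$ symmetric matrices $Y$ and receives each $(A_1\bullet Y,\dots,A_n\bullet Y)$.

We call a randomized algorithm *symmetric* if, on diagonal inputs and for every choice of its random bits, it obeys two rules:

- It sets $x_i=x_{i'}$ whenever $\|A_i\|=\|A_{i'}\|$ and all previous vector answers agree at $i$ and $i'$.
- It sets $Y_{jj}=Y_{j'j'}$ whenever all previous matrix answers agree at these two diagonal positions.

With exact exponentials, the solver of Allen-Zhu, Lee and Orecchia [1] is symmetric and has $q=1$.

**History.** Luby and Nisan [15] gave the first width-independent parallel LP solver, and Jain and Yao [10] the first for SDPs. The solver of [1] brought SDPs level with the LP bound of [2]. See [11, 19] for other packing SDP solvers. Recently, Diakonikolas and Kornowski [7] reached $O(\log m\cdot\log(nm/\varepsilon)/\varepsilon)$ matrix-vector products for LPs. They also report concurrent work with $\widetilde O(1/\varepsilon)$ depth for packing LPs.

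The closest lower bound is also due to [7]: deterministic algorithms need $\Omega(\log(1/\varepsilon)/\varepsilon)$ products when $m=n=\mathrm{poly}(1/\varepsilon)$. Earlier lower bounds concern Dantzig–Wolfe methods [12] and local distributed algorithms [13].

| Problem | Paper | Upper bound | Lower bound |
|---|---|---|---|
| LP | [15] | $\log^2n/\varepsilon^4$ | |
| LP | [16] | $\log^2n/\varepsilon^2$ | |
| LP | [7] | $\log^2n/\varepsilon$ | $\log(1/\varepsilon)/\varepsilon$ |
| SDP | [10] | $\log^{14}n/\varepsilon^{13}$ | |
| SDP | [1] | $\log^2n/\varepsilon^3$ | |
| LP and SDP | **this paper** | $\dfrac{\log^2n}{\varepsilon(\log\log n)^2}$ | $\dfrac{\log^2n}{\varepsilon(\log\log n)^2}$ |

Table 1: Iteration counts for $m=n$ and $n^{-c}\le\varepsilon\le1/25$. The lower bounds are for deterministic algorithms. An improvement to $\log^2n\cdot\log(1/\varepsilon)/\varepsilon^2$ is announced in [1].

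**This Paper.** Our main result says that the two logarithms and the factor $1/\varepsilon$ must be paid simultaneously, up to doubly logarithmic factors.

> **Theorem 1.1** (Lower bound). *There is an absolute constant $C$ with the following property. Let $n,m\ge16$ and $\varepsilon\in(0,1/25]$ satisfy $\min\{n,m\}\ge(\log(nm)/\varepsilon)^C$, and let $1\le q\le\sqrt{\min\{n,m\}}$. A deterministic algorithm that outputs a number in $[(1-\varepsilon)\mathsf{OPT},\mathsf{OPT}]$ on every diagonal instance needs*
> $$\Omega\Big(\frac{\log n\cdot\log m}{\varepsilon\,(\log\log(nm))^2}\Big)$$
> *iterations in the worst case. So does a symmetric randomized algorithm that succeeds with probability greater than $1/2$.*

An approximate packing or covering solution yields such a number, so the theorem applies to both. The denominator is not a loss in the proof, because an algorithm can save the same factor.

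> **Theorem 1.2** (Upper bound). *Let $n\ge16$, $m\ge2$ and $\varepsilon\in(0,1)$. On every positive SDP, the deterministic Algorithm 1 returns feasible $x$ and $Y$ with $\mathbb 1^Tx\ge(1-\varepsilon)\mathsf{OPT}$ and $\operatorname{Tr}Y\le(1+\varepsilon)\mathsf{OPT}$. It has $q=1$, and its number of iterations is*
> $$O\Big(\frac1\varepsilon\cdot\frac{\log n}{\log\log n}\cdot\Big\lceil\frac{\log m}{\log\log n}\Big\rceil\Big).$$

In the range of Theorem 1.1, the bounds match whenever $\log\log m=O(\log\log n)$. Apart from its queries and basic matrix arithmetic, an iteration of Algorithm 1 computes one matrix exponential or square root and solves at most one monotone scalar equation. We work in exact arithmetic and do not claim nearly-linear total work.

**Our Techniques.** The lower bound uses classes of rows and columns that can be told apart only one split at a time.

EARLIER IDEAS. Indistinguishable classes are the basis of the cluster trees of Kuhn, Moscibroda and Wattenhofer [13], and LP quotients by equitable partitions are studied in [9]. Our adversary is a resisting oracle [18]. Like that of [7], it chooses its moves from a polytope cut out by the past queries. We count fractional coordinates at a vertex as in Beck and Fiala [5].

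OUR CONSTRUCTION. We take an augmenting path with $J\approx1/\varepsilon$ edges and hide each edge among decoys. Removing the decoys takes $P$ phases, each of which shrinks the set of candidate columns by a polylogarithmic factor. A phase lasts $L$ iterations, each of which shrinks a set of rows by a polylogarithmic factor. Every phase uses fresh rows and every edge uses fresh columns, so the three delays multiply.

The main difficulty is that flow can leave the path through the decoys, and these leaks could add up over the $J$ edges. Suppressing each leak to $1/J$ would replace $\log\log n$ by $\log(\varepsilon^{-1}\log n)$ in the bound. Instead, we obtain the rows that block the decoys by splitting the rows of the path itself. A leak then consumes capacity that the path needs, and polylogarithmic penalties suffice for every $\varepsilon$.

OUR ALGORITHM. We alternate two kinds of steps. The first is a predictor-corrector step in the tradition of [6, 17], analyzed through relative smoothness [4]. It converges at rate $1/\varepsilon$ while $\|\mathcal A(x)\|$ stays moderate. The second restores $\|\mathcal A(x)\|\le h$ in about $\log m/\log h$ iterations, and resembles spectral filtering in robust statistics [8]. We take $h$ polylogarithmic rather than constant, in the spirit of [3]. The filter then becomes both shorter and less frequent, which saves two factors of $\log\log n$.

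### 1.1 Roadmap

Section 2 reduces Theorem 1.1 to the construction of one matrix, and Section 3 constructs it. Section 4 gives two matrix inequalities. Sections 5 and 6 describe and analyze the algorithm.

## 2 Slow Matrices

We identify a diagonal instance with the nonnegative matrix $W$ whose columns are the diagonals. Then $\mathsf{OPT}(W)=\max\{\mathbb 1^Tx:x\ge0,\ Wx\le\mathbb 1\}$, and queries are products with $W$ and $W^T$.

Suppose that the columns have positive integer weights $\mu$ and the rows have positive integer weights $\nu$, with totals $|\mu|$ and $|\nu|$. For a set of rows $R$ and a set of columns $C$, let $W(R,C)$ be the weighted average of the entries in $R\times C$.

**Definition 2.1.** A weighted nonnegative matrix is *$T$-slow* if it has column partitions $\mathcal C_0,\dots,\mathcal C_{T+1}$ and row partitions $\mathcal R_0,\dots,\mathcal R_T$ as follows. Each partition arises from its predecessor by splitting every cell into at most $T$ parts, and for $0\le t\le T$:

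- **(S1)** $W(r,C)=W(R,C)$ whenever $r\in R\in\mathcal R_t$ and $C\in\mathcal C_t$;
- **(S2)** $W(R,c)=W(R,C)$ whenever $R\in\mathcal R_t$ and $c\in C\in\mathcal C_{t+1}$.

It is *normalized* if its entries are at most $1$, the partition $\mathcal C_0$ contains a singleton, and every $C\in\mathcal C_0$ has $W(r,C)=1$ for some singleton $\{r\}\in\mathcal R_0$. Its two *quotients* are

$$W^-=\big(W(R,C)\big)_{R\in\mathcal R_T,\,C\in\mathcal C_T},\qquad W^+=\big(W(R,C)\big)_{R\in\mathcal R_T,\,C\in\mathcal C_{T+1}}.$$

The conditions say that multiplying by $W$ and then by $W^T$ moves a vector only one step along the partitions. The next lemma, proved in Appendix A, extends this to arbitrary deterministic queries.

**Lemma 2.2** (Adversary). *Let $W$ be normalized and $T$-slow, and let $n\ge5T^3q|\mu|$ and $m\ge5T^3q|\nu|$. For every deterministic algorithm there are nonnegative $m\times n$ matrices $A^-$ and $A^+$ such that*

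- *every column of either matrix has maximum entry $1$,*
- *$\mathsf{OPT}(A^\pm)=\mathsf{OPT}(W^\pm)$, and*
- *the two matrices give identical answers in the first $T$ iterations.*

*For a symmetric algorithm, a single pair works for all choices of the random bits.*

## 3 Our Hard Instance

Fix integers $J\ge1$ and $P,L\ge2$, and put

$$K=4P,\qquad Q=KL,\qquad S=PL+1,\qquad T=JS-1.$$

> **Theorem 3.1.** *There is a normalized $T$-slow matrix with $|\mu|\le\mathrm{poly}(J,Q)\,Q^P$ and $|\nu|\le\mathrm{poly}(J,Q)\,Q^L$ such that*
> $$\mathsf{OPT}(W^-)\le\Big(1-\frac1{8J+12}\Big)\mathsf{OPT}(W^+).$$

We build it in three steps.

**Step I: The Path.** We start from a matrix $W_0$ with rows $w_0$ and $u_j,w_j$ for $1\le j\le J+1$. Let $V_j=\{u_b,w_b:j\le b\le J+1\}$, so that $V_{J+2}=\emptyset$. Write $[r]$ for the unit vector of row $r$, and $\operatorname{unif}(V)$ for the uniform probability vector on $V$. The columns are

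$$\begin{aligned}
c_j&=[w_j]+[u_{j+1}] &&(0\le j\le J),\\
e_j&=[u_j]+[w_j] &&(1\le j\le J+1),\\
d_j&=2[u_j] &&(1\le j\le J),\\
z_{j,k}&=[w_j]+\operatorname{unif}(V_{j+1}) &&(1\le j\le J,\ 1\le k<PL),\\
z_{j,PL}&=[w_j]+\operatorname{unif}(V_{j+1}\setminus\{u_{j+1}\}) &&(1\le j\le J).
\end{aligned}$$

The $e_j$ form a matching, the $c_j$ augment it, and the $z_{j,k}$ are the decoys. The $d_j$ only balance the loads. For $1\le j\le J$ and $0\le k\le PL$, let

$$U_{j,k}=\{z_{j,k+1},\dots,z_{j,PL},c_j\}.$$

Let $B_j$ be the set of all columns whose first index is at least $j$.

Put $G=LQ^{P-1}$ and $M=20KJ^2$. The column weights are defined by $\mu(c_j)=1$ and

$$\mu(U_{j,pL+i})=|V_{j+1}|\,(L-i)\,Q^{P-1-p}\qquad(0\le p<P,\ 0\le i<L),$$

$$\mu(d_j)=G|V_{j+1}|/2,\qquad\mu(e_j)=G\,(M-j-|V_{j+1}|).$$

The sequence $\mu(U_{j,k})$ strictly decreases from $G|V_{j+1}|$ to $1$, so all weights are positive integers. Direct substitution, using $j+|V_{j+1}|\le3J$, gives

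$$\mu(z_{j,k})\ge\frac{\mu(U_{j,k-1})}L,\qquad \frac{(K-1)\mu(U_{j,pL})}{\mu(z_{j,pL})}=1\ \ (0<p<P),\qquad\frac{(K-1)\mu(U_{j,0})}{\mu(e_j)}\le\frac1{8J}.\tag{3.1}$$

The column partitions start from $\mathcal C_0=\{\{c_0\},B_1\}$. For $j=1,\dots,J$:

- at time $(j-1)S+1$, the cell $B_j$ splits into $\{e_j\}$, $\{d_j\}$, $U_{j,0}$ and $B_{j+1}$;
- at time $(j-1)S+1+k$, for $1\le k\le PL$, the cell $U_{j,k-1}$ splits into $\{z_{j,k}\}$ and $U_{j,k}$.

**Lemma 3.2** (Path). *Let $1\le j\le J$ and $(j-1)S\le t<jS$.*

*(a) For each $C\in\mathcal C_t$, the value $W_0(r,C)$ is the same for all $r\in V_{j+1}$.*

*(b) Each row outside $V_{j+1}$ is constant on the cells of $\mathcal C_{t+1}$. So is the sum of the rows in $V_{j+1}$.*

*Proof.* Since $\mu(z_{j,PL})=|V_{j+1}|-1$ and $\mu(c_j)=1$, the average column of $U_{j,k}$ is $[w_j]+\operatorname{unif}(V_{j+1})$ for every $k<PL$. In particular, the weighted sum of the columns in $U_{j,0}$ puts load $G$ on each row of $V_{j+1}$. Hence, for $b\ge j$, the weighted sum of the columns in $B_j$ puts load

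$$\mu(e_b)+G|V_{b+1}|+(b-j)G=G(M-j)$$

on both $u_b$ and $w_b$. The middle term comes from $d_b$ for $u_b$, and from $U_{b,0}$ for $w_b$. Thus the average column of $B_j$ is constant on $V_j$, and likewise that of $B_{j+1}$ is constant on $V_{j+1}$.

A cell of $\mathcal C_t$ is $B_j$, $B_{j+1}$, some $U_{j,k}$ with $k<PL$, or one of the following single columns: $e_j$, $d_j$, some $z_{j,k}$ with $k<PL$, or a column with first index below $j$. In every case its average is constant on $V_{j+1}$. This proves (a).

Every non-singleton cell of $\mathcal C_{t+1}$ lies in $U_{j,0}$ or in $B_{j+1}$. On $U_{j,0}$, the row $w_j$ equals $1$, the other rows outside $V_{j+1}$ vanish, and the rows of $V_{j+1}$ sum to $1$. On $B_{j+1}$, the rows outside $V_{j+1}$ vanish and the rest sum to $2$. This proves (b). □

**Step II: Traps.** In $W_0$ a decoy is as useful as the edge it hides. We now split a row into pieces that block $L$ consecutive decoys without revealing any of them early.

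**Lemma 3.3** (Trap). *Assume the following.*

- *The cells $U_0\supset\dots\supset U_L$ satisfy $U_i\in\mathcal C_{s+i}$, and $\mu(U_i\setminus U_{i+1})\ge\mu(U_i)/L$ for $i<L$.*
- *A singleton $\{o\}\in\mathcal C_s$ lies in the same cell of $\mathcal C_{s-1}$ as $U_0$, and $\xi:=(K-1)\mu(U_0)/\mu(o)\le1$.*
- *A row $w\ge0$ is constant on the cells of $\mathcal C_s$ and equals $1$ on $U_0\cup\{o\}$.*

*Then there are rows $g_0,\dots,g_L$ with $0\le g_i\le2Qw$, and with positive integer weights of total $Q^L$, such that:*

*(a) Their weighted average is $w$. Each $g_i$ has the same average as $w$ on every cell of $\mathcal C_{s-1}$, and equals $w$ outside $(U_0\setminus U_L)\cup\{o\}$.*

*(b) At each time $t\ge s$, the partition into the singletons $\{g_i\}$ with $i\le t-s$ and one cell of all remaining rows, if any, satisfies (S1) and (S2).*

*(c) We have $g_L\ge K$ on $U_0\setminus U_L$ and $g_L(o)=1-\xi$. The average of $g_L$ on $U_{L-1}$ is $K$.*

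*Proof.* Let $\bar f$ equal $K$ on $U_0$, equal $1-\xi$ at $o$, and equal $w$ elsewhere. By the choice of $\xi$, the rows $\bar f$ and $w$ have the same average on every cell of $\mathcal C_{s-1}$. Set $f_{-1}=w$, and for $0\le i<L$ define

$$f_i=\begin{cases}\bar f&\text{outside }U_i,\\[2pt] 1+(K-1)\dfrac{\mu(U_i)}{\mu(U_i\setminus U_{i+1})}&\text{on }U_i\setminus U_{i+1},\\[6pt] 1&\text{on }U_{i+1}.\end{cases}$$

The middle value lies in $[K,Q]$, and it is chosen so that

$$f_i-\bar f\ \text{ is supported on }U_i\text{ and has average zero there.}\tag{3.2}$$

On $U_0$ we have $f_{i-1}\ge1$ and $f_i\le Q$. Outside $U_0$ we have $0\le f_i\le f_{i-1}\le w$. Hence $f_i\le Qf_{i-1}$ and $f_i\le Qw$ everywhere. Define

$$g_i=\frac{Qf_{i-1}-f_i}{Q-1}\ \text{ with weight }(Q-1)Q^{L-1-i}\quad(0\le i<L),\qquad g_L=f_{L-1}\ \text{ with weight }1.$$

Then $0\le g_i\le2Qw$. By backward induction on $i$, for $-1\le i<L$ the tail $\{g_{i+1},\dots,g_L\}$ has weight $Q^{L-1-i}$ and average $f_i$.

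The case $i=-1$ is the first claim of (a). The other claims of (a) hold for every $f_i$, by (3.2) and the definitions, and they pass to affine combinations. Part (c) can be read off from $f_{L-1}$.

For (b), let $t=s+i$ with $0\le i<L$. The averages of the row cells are $g_0,\dots,g_i$ and $f_i$. These are constant on the cells of $\mathcal C_{t+1}$, which is (S2). Each row in the tail is an affine combination of $f_i,\dots,f_{L-1}$. Since $U_i\in\mathcal C_t$, (3.2) shows that such a row has the same average as $\bar f$ on every cell of $\mathcal C_t$, which is (S1). From time $s+L-1$ on all rows are singletons, so both conditions persist. □

**Step III: Installing the Traps.** For $1\le j\le J$ and $0\le p<P$, apply Lemma 3.3 with

$$w=w_j,\qquad s=(j-1)S+1+pL,\qquad U_i=U_{j,pL+i},\qquad o=\begin{cases}e_j&p=0,\\ z_{j,pL}&p>0.\end{cases}$$

Its hypotheses follow from (3.1) and Lemma 3.2(b). Obtain $W$ from $W_0$ by replacing each $w_j$, for $1\le j\le J$, with the rows of its $P$ traps. Give every unreplaced row weight $PQ^L$. Thus each row of $W_0$ is represented by rows of the same total weight, and it is their average.

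For $(j-1)S\le t<jS$, let $\mathcal R_t$ consist of

- the singletons $\{w_0\},\{u_1\},\dots,\{u_j\}$;
- the traps of $w_1,\dots,w_j$, each forming one cell before its time $s$ and partitioned as in Lemma 3.3(b) from then on;
- one *hidden cell*, containing all rows that represent $V_{j+1}$.

**Lemma 3.4.** *The matrix $W$ is $T$-slow.*

*Proof.* The partitions are nested, and a cell splits into at most $P+2\le T$ parts. We check (S1) and (S2) for each kind of row cell.

For the listed singletons, (S1) is trivial and (S2) is Lemma 3.2(b). For a trap before its time $s$, (S1) follows from Lemma 3.3(a). Its average is a row $w_b$ with $b\le j$, so (S2) is again Lemma 3.2(b). From time $s$ on, Lemma 3.3(b) applies.

Every trap inside the hidden cell has $s>t$. Its rows therefore have the same averages on the cells of $\mathcal C_t$ as the row they replace, and Lemma 3.2(a) gives (S1). The average of the hidden cell is the average of the rows of $V_{j+1}$ in $W_0$, so Lemma 3.2(b) gives (S2). □

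**Lemma 3.5** (Gap). $\mathsf{OPT}(W^+)\ge J+3/2$ *and* $\mathsf{OPT}(W^-)\le J+11/8$.

*Proof.* The quotient $W^+$ is $W$ with the rows $u_{J+1}$ and $w_{J+1}$ replaced by their average, which we call the last row. In $W^-$, the two columns of $U_{J,PL-1}$ are also replaced by their weighted average.

In $W^+$, assign $1$ to each of $c_0,\dots,c_J$ and $1/2$ to $e_{J+1}$. On these columns every trap row agrees with the row it replaces, by Lemma 3.3(a). So every row other than the last has load $1$. The last row receives $1/2$ from $c_J$ and $1/2$ from $e_{J+1}$. This is a packing solution of value $J+3/2$.

In $W^-$, define a covering solution by assigning

- $1/4$ to $w_0$,
- $3/4+1/(8J)$ to each of $u_1,\dots,u_J$,
- $1/K=1/(4P)$ to the row $g_L$ of each trap, and
- $1$ to the last row.

Its value is $\frac14+\frac{3J}4+\frac18+\frac J4+1=J+\frac{11}8$.

By Lemma 3.3(c), each decoy and the averaged column is covered by a single trap row. Each $c_j$ with $j<J$ receives $1/4$ from $w_j$ or its traps, and at least $3/4$ from $u_{j+1}$. Each $d_j$ receives at least $3/2$, and $e_{J+1}$ receives $1$. Finally, by (3.1), each $e_j$ with $j\le J$ receives at least

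$$\frac34+\frac1{8J}+\frac{P-1/(8J)}{4P}\ge1.\qquad□$$

**Putting All Together.** It remains to normalize the matrix and choose the parameters.

*Proof of Theorem 3.1.* Every column of $W_0$ sums to $2$. The load computation in Lemma 3.2 therefore gives $|\mu|=1+(J+1)G(M-1)\le40J^3Q^P$. Also $|\nu|=(2J+3)PQ^L$, and all entries of $W$ are at most $2Q$.

Place $D=2Q(J+2)$ copies of $W$ side by side, partitioning the columns of each copy separately. For each copy, add a row of weight $1$ that equals $2Q$ on that copy and $0$ elsewhere. Make these rows singletons from time $0$. Conditions (S1) and (S2) hold copy by copy.

The covering solution of Lemma 3.5 stays feasible. So does the packing solution when it is spread evenly over the copies, since $2Q(J+3/2)/D\le1$. Dividing all entries by $2Q$ gives a normalized matrix whose quotients have value ratio at most $(8J+11)/(8J+12)$. □

*Proof of Theorem 1.1.* Let $\Lambda=\log(nm)$, and choose

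$$J=\Big\lfloor\frac1{25\varepsilon}\Big\rfloor,\qquad P=\Big\lfloor\frac{\log n}{8\log\Lambda}\Big\rfloor,\qquad L=\Big\lfloor\frac{\log m}{8\log\Lambda}\Big\rfloor.$$

For $C\ge16$ we have $P,L\ge2$. Since $Q=4PL\le\Lambda^2$, we have $Q^P\le n^{1/4}$ and $Q^L\le m^{1/4}$. Hence

$$5T^3q|\mu|\le(\Lambda/\varepsilon)^{O(1)}n^{3/4}\le n\qquad\text{and}\qquad5T^3q|\nu|\le(\Lambda/\varepsilon)^{O(1)}m^{3/4}\le m$$

once $C$ is large enough, and Lemma 2.2 applies.

Because $\varepsilon<1/(8J+12)$, no output is correct for both $A^-$ and $A^+$. A deterministic algorithm that stops within $T$ iterations therefore fails on one of them. A symmetric one fails on one of them with probability at least $1/2$. Finally, $T\ge JPL$, which is the claimed bound. □

## 4 Two Inequalities in Matrix Algebra

As [1] stresses, $A\bullet e^X$ need not be monotone in $X$, and this breaks many LP arguments. The first inequality we need is a monotonicity statement that does survive non-commutativity.

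**Lemma 4.1.** *If $X_1\succeq X_2\succeq\dots\succeq X_\ell\succeq0$, then*

$$\big\|X_1^{1/2}X_2^{1/2}\cdots X_\ell^{1/2}\big\|^2\ge\|X_\ell\|^\ell.$$

*Proof.* Let $\rho=\|X_\ell\|$, which we may assume is positive. Let $v_\ell$ be a unit top eigenvector of $X_\ell$, and put $v_{k-1}=X_k^{1/2}v_k$. We show by backward induction that $v_k\ne0$ and $v_k^TX_kv_k\ge\rho\|v_k\|^2$ for $k\ge1$. This holds for $k=\ell$.

If it holds for $k$, then $\|v_{k-1}\|^2=v_k^TX_kv_k\ge\rho\|v_k\|^2$. For $k\ge2$, Cauchy–Schwarz then gives

$$v_{k-1}^TX_{k-1}v_{k-1}\ge v_{k-1}^TX_kv_{k-1}=\|X_kv_k\|^2\ge\frac{(v_k^TX_kv_k)^2}{\|v_k\|^2}\ge\rho\|v_{k-1}\|^2.$$

Multiplying the $\ell$ inequalities $\|v_{k-1}\|^2\ge\rho\|v_k\|^2$ yields $\|v_0\|^2\ge\rho^\ell$. □

The second is the data processing inequality. For $Y,Y'\succ0$, write

$$D(Y'\|Y)=Y'\bullet(\log Y'-\log Y)-\operatorname{Tr}Y'+\operatorname{Tr}Y\ge0.$$

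We use the same notation for positive scalars.

**Proposition 4.2** (Lindblad [14]). *If $M_1,\dots,M_n\succeq0$ are nonzero and $\sum_iM_i\preceq I$, then*

$$\sum_iD(M_i\bullet Y'\,\|\,M_i\bullet Y)\le D(Y'\|Y).$$

The usual statement has $\sum_iM_i=I$ and unit traces. Rescaling removes the trace condition. Adding the outcome $I-\sum_iM_i$ and dropping its nonnegative term gives the form above.

## 5 Our Algorithm

Set

$$h=\max\{2,(\log n)^{1/3}\},\qquad\ell=\Big\lceil\frac{\log m}{\log h}\Big\rceil,\qquad\eta=\frac{\log h}\ell,\qquad\beta=\frac1{h^2},$$

$$\delta=\frac\varepsilon4,\qquad E=\Big\lceil\frac1\delta\Big(\frac{\log n}{\log h}+5h^2\log h\Big)\Big\rceil.$$

**Algorithm 1**

1. Set $x_i\leftarrow1/(n\|A_i\|)$ for all $i$. Set $Y\leftarrow I/m$, $\bar x\leftarrow0$ and $\bar Y\leftarrow0$.
2. Repeat the following *epoch* $E$ times.
   - Perform $\ell$ **advance steps**:
     - $\tilde x_i\leftarrow x_ie^{\eta(1-A_i\bullet Y)}$ for all $i$;
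     - $Y\leftarrow\exp\big(\log Y+\beta(\mathcal A(\tilde x)-I)\big)$;
     - $x_i\leftarrow x_ie^{\eta(1-A_i\bullet Y)}$ for all $i$, using the new $Y$;
     - $\bar x\leftarrow\bar x+\tilde x$ and $\bar Y\leftarrow\bar Y+Y$.
   - Set $Z\leftarrow I$ and perform $\ell$ **filter steps**:
     - let $\lambda\ge0$ be the least number with $\sum_ix_ie^{-\lambda A_i\bullet Z}(A_i\bullet Z)\le\operatorname{Tr}Z$;
     - $x_i\leftarrow x_ie^{-\lambda A_i\bullet Z}$ for all $i$, and $\bar Y\leftarrow\bar Y+\lambda Z/\eta$;
     - $Z\leftarrow\mathcal A(x)^{1/2}Z\,\mathcal A(x)^{1/2}$.
3. Put $\hat x=\bar x/(E\ell)$ and $\hat Y=\bar Y/(E\ell)$. Return $\hat x/(1+\delta)$ and $\hat Y/(1-\delta)$.

If $Z=0$, then $\lambda=0$. Otherwise $\lambda$ exists because the sum is continuous in $\lambda$ and tends to zero. Whenever $\lambda>0$, its defining inequality is an equality.

After one initial query for the values $A_i\bullet I$, each step needs one evaluation of $\mathcal A$, followed by the inner products with the new $Y$ or $Z$. The algorithm thus uses at most $2E\ell+1$ iterations. Since $\log h=\Theta(\log\log n)$ and $h^2\log h=O(\log n/\log\log n)$, this is the count in Theorem 1.2.

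## 6 Convergence Analysis

**Step I: The Filter.** We first show that the iterates are never far from feasible.

**Lemma 6.1.** *Each epoch starts with $\mathcal A(x)\preceq hI$, and each advance step starts with $e^\eta\mathcal A(x)\preceq h^2I$. Consequently, at all times $x_i\le h^2/\|A_i\|$ and $\mathbb 1^Tx,\ \mathbb 1^T\tilde x\le mh^2$.*

*Proof.* Initially $\mathcal A(x)\preceq I$. Let $X_1\succeq\dots\succeq X_\ell$ and $Z_1,\dots,Z_\ell$ be the values of $\mathcal A(x)$ and $Z$ after the filter steps of one epoch, and let $Z_0=I$. The choice of $\lambda$ gives $\operatorname{Tr}Z_k=X_k\bullet Z_{k-1}\le\operatorname{Tr}Z_{k-1}$. By Lemma 4.1,

$$\|X_\ell\|^\ell\le\|Z_\ell\|\le\operatorname{Tr}Z_\ell\le m\le h^\ell.$$

So the next epoch starts with $\mathcal A(x)\preceq hI$.

In an advance step, both $\tilde x$ and the new $x$ are at most $e^\eta x$, and $e^{\eta\ell}=h$. This gives the second claim, and shows that $\mathcal A(x),\mathcal A(\tilde x)\preceq h^2I$ throughout. The remaining claims follow, using $\operatorname{Tr}A_i\ge1$. □

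**Step II: The Duality Gap.** We control the gap with the potential

$$\Gamma=\frac{\mathbb 1^Tx}\eta+\frac{\operatorname{Tr}Y}\beta,$$

which is initially at most $1/\eta+1/\beta$.

**Lemma 6.2.** *No step increases $\operatorname{Tr}\bar Y-\mathbb 1^T\bar x+\Gamma$.*

*Proof.* Primes denote values after the step. A filter step with $\lambda=0$ changes none of these quantities. If $\lambda>0$, then

$$\mathbb 1^Tx-\mathbb 1^Tx'=\sum_ix_i'\big(e^{\lambda A_i\bullet Z}-1\big)\ge\lambda\sum_ix_i'(A_i\bullet Z)=\lambda\operatorname{Tr}Z.$$

So $\Gamma$ falls by at least the increase in $\operatorname{Tr}\bar Y$.

For an advance step, let $\psi(s)=e^{\eta(1-s)}/\eta$. For $s>0$ we have $0\le\psi''(s)\le e^\eta/s$. Thus both $\psi$ and $e^\eta s\log s-\psi(s)$ are convex, and for $a,b>0$,

$$\psi(1)\ge\psi(a)+\psi'(a)(1-a),\qquad\psi(b)\le\psi(a)+\psi'(a)(b-a)+e^\eta D(b\|a).$$

Subtract these with $a=A_i\bullet Y$ and $b=A_i\bullet Y'$, and multiply by $x_i$. Since $x_i\psi'(a)=-\tilde x_i$, we get

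$$\frac{x_i-x_i'}\eta\ge\tilde x_i(A_i\bullet Y'-1)-e^\eta x_i\,D(A_i\bullet Y'\,\|\,A_i\bullet Y).$$

By Lemma 6.1, Proposition 4.2 applies to $M_i=\beta e^\eta x_iA_i$. Summing over $i$ and using the homogeneity of $D$ gives

$$\frac{\mathbb 1^Tx-\mathbb 1^Tx'}\eta\ge\mathcal A(\tilde x)\bullet Y'-\mathbb 1^T\tilde x-\frac{D(Y'\|Y)}\beta.$$

On the other hand, $\log Y'-\log Y=\beta(\mathcal A(\tilde x)-I)$, so the definition of $D$ gives

$$\frac{\operatorname{Tr}Y-\operatorname{Tr}Y'}\beta=\frac{D(Y'\|Y)}\beta-\mathcal A(\tilde x)\bullet Y'+\operatorname{Tr}Y'.$$

Adding the last two displays yields

$$\Gamma-\Gamma'\ge\operatorname{Tr}Y'-\mathbb 1^T\tilde x,\tag{6.1}$$

as required. □

**Step III: Feasibility.** As in [1, Lemma 6.2], we read feasibility of an average from the size of a final iterate.

**Lemma 6.3.** *We have $A_i\bullet\hat Y\ge1-\delta$ for all $i$, and $\mathcal A(\hat x)\preceq(1+\delta)I$.*

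*Proof.* Unrolling the updates, the final iterates are

$$x_i=\frac{\exp\big(\eta E\ell\,(1-A_i\bullet\hat Y)\big)}{n\|A_i\|},\qquad Y=\frac{\exp\big(\beta E\ell\,(\mathcal A(\hat x)-I)\big)}m.$$

Since $x_i\le h^2/\|A_i\|$, we get $1-A_i\bullet\hat Y\le\log(nh^2)/(E\log h)\le\delta$.

Next let $\Gamma^*=mh^2(1/\eta+1/\beta)$. Substituting $\operatorname{Tr}Y'=\beta\Gamma'-\beta\,\mathbb 1^Tx'/\eta$ into (6.1) and using Lemma 6.1 gives $(1+\beta)\Gamma'\le\Gamma+\beta\Gamma^*$. Filter steps do not increase $\Gamma$, so $\Gamma\le\Gamma^*$ throughout. As $\beta/\eta\le\ell$ and $1+\ell\le h^\ell$,

$$m\operatorname{Tr}Y\le m\beta\Gamma^*\le m^2h^2(1+\ell)\le h^{5\ell}.$$

The formula for the final $Y$ now shows that

$$\|\mathcal A(\hat x)\|-1\le\frac{5\ell\log h}{\beta E\ell}=\frac{5h^2\log h}E\le\delta.\qquad□$$

*Proof of Theorem 1.2.* Both outputs are feasible by Lemma 6.3. By Lemma 6.2 and $\Gamma\ge0$,

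$$\operatorname{Tr}\hat Y-\mathbb 1^T\hat x\le\frac{1/\eta+1/\beta}{E\ell}\le\frac{1/\log h+h^2}E\le\delta\le\delta\,\mathsf{OPT}.$$

Feasibility gives $\operatorname{Tr}\hat Y\ge(1-\delta)\mathsf{OPT}$ and $\mathbb 1^T\hat x\le(1+\delta)\mathsf{OPT}$. Hence the packing output has value at least $\frac{1-2\delta}{1+\delta}\mathsf{OPT}\ge(1-\varepsilon)\mathsf{OPT}$. The covering output has value at most $\frac{1+2\delta}{1-\delta}\mathsf{OPT}\le(1+\varepsilon)\mathsf{OPT}$. The iterations were counted in Section 5. □

# Appendix

## A Missing Proof for Section 2

*Proof of Lemma 2.2.* For a column cell $C$, let $\mu_C$ be the probability vector proportional to $\mu$ on $C$. Define $\nu_R$ likewise for row cells. The adversary builds two sequences of matrices:

- $\Phi_t$ has $n$ columns, each a convex combination of $\{\mu_C:C\in\mathcal C_t\}$;
- $\Psi_t$ has $m$ columns, each a convex combination of $\{\nu_R:R\in\mathcal R_t\}$.

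Let $I_C$ be the set of indices whose column in $\Phi_t$ is exactly $\mu_C$. Put $N=5T^3q$. In $\Phi_0$, assign $N\mu(C)$ indices to each $I_C$, and give all surplus indices to a singleton cell. Define $\Psi_0$ in the same way.

*Refinement.* We pass from $\Phi_t$ to $\Phi_{t+1}$ so that

1. $\Phi_{t+1}x=\Phi_tx$ for every vector $x$ queried so far;
2. each column keeps its mass on each cell of $\mathcal C_t$;
3. $I_C\ne\emptyset$ for all $C\in\mathcal C_{t+1}$.

Suppose $C\in\mathcal C_t$ splits into $C_1,\dots,C_k$. Consider the polytope of all $(p_{ia})_{i\in I_C,\,a\le k}\ge0$ with $\sum_ap_{ia}=1$ for each $i$ and

$$\sum_{i\in I_C}x_ip_{ia}=\frac{\mu(C_a)}{\mu(C)}\sum_{i\in I_C}x_i$$

for each $a$ and each $x$ that is a past query or equals $\mathbb 1$. It is nonempty, since it contains $p_{ia}=\mu(C_a)/\mu(C)$. Take a vertex, and replace column $i\in I_C$ by $\sum_ap_{ia}\mu_{C_a}$. Leave the columns that lie in no $I_C$ unchanged. Properties 1 and 2 follow.

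Put $\Delta=T(Tq+1)$. The vertex has at most $|I_C|+\Delta$ nonzero coordinates, so at most $\Delta$ indices have more than one. The constraint for $x=\mathbb 1$ then gives

$$|I_{C_a}|\ge\frac{\mu(C_a)}{\mu(C)}|I_C|-\Delta.$$

By induction, $|I_C|\ge N\mu(C)-t\Delta$ for $C\in\mathcal C_t$. This is positive for $t\le T+1$, because $(T+1)\Delta\le4T^3q$. So property 3 holds. We refine $\Psi_t$ in the same way, using the diagonals $y$ of the past matrix queries.

*Answers.* In iteration $t=0,\dots,T-1$, the adversary

- answers each $x$ with $\Psi_t^\top W\Phi_tx$, and then builds $\Phi_{t+1}$;
- answers each $y$ with $\Phi_{t+1}^\top W^\top\Psi_ty$, and then builds $\Psi_{t+1}$.

At the end it builds $\Phi_{T+1}$ and sets

$$A^-=\Psi_T^\top W\Phi_T,\qquad A^+=\Psi_T^\top W\Phi_{T+1}.$$

If $x$ was queried in iteration $t$, then $A^\pm x=\Psi_T^\top W\Phi_tx$ by property 1. The vector $W\Phi_tx$ is constant on the cells of $\mathcal R_t$ by (S1). So property 2 lets us replace $\Psi_T$ by $\Psi_t$, which recovers the answer given.

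Similarly, if $y$ was queried in iteration $t$, then $\Psi_Ty=\Psi_ty$. The vector $W^\top\Psi_ty$ is constant on the cells of $\mathcal C_{t+1}$ by (S2). By property 2, both $(A^\pm)^\top y$ equal the answer given.

*Values and norms.* By property 3, $A^\pm$ arises from $W^\pm$ by adding convex combinations of its rows and of its columns. Neither operation changes $\mathsf{OPT}$. Each column of $\Phi_t$ is supported on one cell of $\mathcal C_0$. Since $W$ is normalized, every column of $A^\pm$ has maximum entry $1$.

*Symmetric algorithms.* Here we fix all refinements in advance. Label $N\mu(c)$ indices with each column $c$ of $W$, giving the surplus to a singleton of $\mathcal C_0$. Let the $i$-th column of $\Phi_t$ be $\mu_C$, where $C\in\mathcal C_t$ contains the label of $i$. Define $\Psi_t$ likewise. Properties 2 and 3 are immediate.

The answers in iteration $t$ depend on an index only through the cell of its label, in $\mathcal R_t$ or $\mathcal C_{t+1}$ respectively. By symmetry, the queries $x$ of iteration $t$ are therefore constant on the cells of $\mathcal C_t$, and the queries $y$ are constant on the cells of $\mathcal R_t$. Within each cell, the numbers of labels are proportional to the weights. Hence property 1 holds for every choice of the random bits, and the argument above applies to this fixed pair $A^\pm$. □
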